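# A Near-Quadratic Lower Bound for Linear Formulations of the Local Access Telecommunication Network Expansion Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Local Access Telecommunication Network (LATN) Design problem on a tree with $n$ nodes and maximum concentrator capacity $H$ can be solved in $O(n^2H)$ time. For the LATN Expansion problem, in which some cable capacity already exists, the classical dynamic program takes $O(nH^2)$ time. In this paper, we prove that the exponent 2 is optimal for exact linear formulations and for pure dynamic programs. For every $\varepsilon>0$ and all large $H$, we construct a network with at most $H^\varepsilon$ nodes such that every linear program that gives the optimal cost for all nonnegative cost vectors has at least $H^{2-\varepsilon}$ inequalities. Arbitrary auxiliary variables are allowed, and no complexity assumption is used. The same bound holds for the number of operations of any straight-line dynamic program built from minima and sums. We also show that existing cables must be deeply nested for this to happen. If every path from the switching center contains at most $d$ of them, where $d$ is fixed, then a pure dynamic program solves the problem in $O(n^2H^{2-2^{-d}}+nm)$ time, where $m$ is the number of concentrator types.

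## 1 Introduction

A local access network connects customers to a switching center through a tree of cables. When demand grows, the planner may enlarge cables or install concentrators that compress traffic. The problem of doing so at least cost is the LATN Expansion problem. The case without existing cable capacity is the LATN Design problem. Both contain the Knapsack Problem, so it is natural to measure exact methods by the number of nodes $n$ and the maximum concentrator capacity $H$.

Balakrishnan, Magnanti and Wong [4] developed valid inequalities and a Lagrangian method for the Expansion problem, and Aghezzaf, Magnanti and Wolsey [2] studied related subtree polyhedra. Johnson and Niemi [13] and Cho and Shaw [9] showed that the Tree Knapsack Problem can be solved without merging two tables, which makes the running time linear in the capacity. Cho [8] formulated both LATN problems and combined this technique with Limited Column Generation to solve the Design problem in $O(n^2H)$ time.

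The linear dependence on $H$ has not been carried over to the Expansion problem. Shaw, Cho and Chang [18] report $O(n\delta H)$ time for the single-concentrator subproblem, where $\delta$ is the largest existing capacity. This is quadratic when $\delta$ is comparable to $H$. Flippo, Kolen, Koster and van de Leensel [12] solve the full problem in $O(nH^2)$ time. Kumabe, Maehara and Sin'ya [15] ask which constraints on a tree permit linear dependence on the capacity, and they obtain it for constraints given by suitable finite automata.

Our main result is that existing cables do not permit it, either for linear formulations or for pure dynamic programs. In these two models, **no bound of the form $n^{O(1)}H^{2-\varepsilon}$ holds for the Expansion problem.** Our networks have only $H^\varepsilon$ nodes. On networks this small, the Knapsack Problem and the Design problem have formulations of size $H^{1+O(\varepsilon)}$, so the difficulty cannot be inherited from them. We know of no earlier lower bound that separates Expansion from Design in this way.

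The restriction to these models matters. Alman and Vassilevska Williams [3] recently showed, by algebraic methods, that the $(\min,+)$-convolution of sequences of polynomially bounded integers can be computed in truly subquadratic time. Our theorem shows that no such saving is possible in the size of a linear formulation of the Expansion problem.

Our second result is an algorithm for networks with at most $d$ existing cables on each path from the switching center, where $d$ is fixed. Its exponent in $H$ is $2-2^{-d}$, so $d=0$ gives the bound of [8]. It also benefits from faster convolution. If convolution has exponent $\rho>1$, then its exponent is strictly below $\rho$.

The lower bound uses several known ideas. We pass to nonnegative rank as in Yannakakis [19], and we use squares of linear forms as in Fiorini *et al.* [11]. Entropy arguments for nonnegative rank were developed by Braverman and Moitra [7] and by Braun and Pokutta [6]. Our Fourier estimate is an integer version of the inner-product bound of Chor and Goldreich [10]. Kwan, Sauermann and Zhao [16] found low-dimensional polytopes whose extension complexity is nearly their number of vertices. We need this property for a particular matrix that fits into a network. Enforcing equality of many copies by one equation and sums of squared digits goes back to Behrend [5], and was used for Subset Sum by Abboud *et al.* [1]. The main new step is to enforce such equalities inside a branch of the tree while the load leaving the branch still carries the copied values and is not much longer than they are.

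Section 2 gives the models and states the two results. Section 3 bounds the nonnegative rank of a quadratic matrix, Section 4 develops the copying device, and Section 5 builds the network. Section 6 presents the algorithm.

## 2 Problem Description

We use the model of [8]. A *network* consists of the following data:

1. A tree on the nodes $0,1,\dots,n$, rooted at the switching center $0$. Node $v$ has predecessor $p_v$, successor set $S(v)$ and subtree $T(v)$.
2. A positive integer demand $d_v$ for each $v\neq0$, with $d_0=0$.
3. An integer existing capacity $b_v\ge0$ on each edge $v=\{p_v,v\}$. It applies to both arcs $v=(p_v,v)$ and $-v=(v,p_v)$.
4. Concentrator capacities $h^1<\dots<h^m=H$, with $d_v\le H$ for all $v$.

A *plan* partitions the nodes into subtrees. In each subtree it chooses a center and a concentrator large enough for the total demand of the subtree. The subtree containing $0$ has center $0$. Every demand is routed from its center to its node.

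Let $x''_e$ be the amount by which the load of arc $e$ exceeds the existing capacity, and let $y''_e$ indicate that $x''_e>0$. Let $\hat x_v$ be the load of the concentrator at $v$, and let $\hat y_v^t$ indicate that it has type $t$. The cost of a plan $\omega$ is

$$\gamma\cdot\chi(\omega)=\sum_e(c_ex''_e+F_ey''_e)+\sum_v\Big(\hat c_v\hat x_v+\sum_t\hat F^t_v\hat y^t_v\Big),$$

where $\gamma=(c,F,\hat c,\hat F)\ge0$ and $\chi(\omega)=(x'',y'',\hat x,\hat y)\in\mathbb R^N$. We write $\Omega$ for the finite set of plans and $\operatorname{opt}(\gamma)$ for the least cost.

A *linear formulation of size $s$* is a polyhedron $P$, given by $s$ inequalities and any number of equations, together with an affine map $\pi$ such that

$$\min_{\xi\in P}\gamma\cdot\pi(\xi)=\operatorname{opt}(\gamma)\qquad\text{for all }\gamma\ge0 .$$

Both $P$ and $\pi$ may depend on the network in any way, but they may not depend on $\gamma$. Every extended formulation of the convex hull of the plans is an example.

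A *pure dynamic program* (compare [14]) is a straight-line program, also depending only on the network, that starts from linear forms in $\gamma$, applies binary minima and sums, and returns $\operatorname{opt}(\gamma)$ for all $\gamma\ge 0$.

The *cable depth* of a network is the largest number of edges with $b_v>0$ on a path from the root to a leaf.

**Theorem 1.** *For every $\varepsilon>0$ and every sufficiently large integer $H$, there is a network with at most $H^\varepsilon$ nodes, one concentrator type of capacity $H$, and total demand at most $H$, with the following properties. Every linear formulation of it has size at least $H^{2-\varepsilon}$, and every pure dynamic program for it performs at least $H^{2-\varepsilon}$ operations.*

**Theorem 2.** *Fix $d\ge0$ and $1<\rho\le2$. Suppose that $(\min,+)$-convolutions of length $L$ can be computed in $O(L^\rho)$ time, where operations on costs take unit time. Then the LATN Expansion problem on networks of cable depth at most $d$ can be solved in $O(n^2H^{\rho_d}+nm)$ time, where*

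$$\rho_d=\rho-(\rho-1)(1-1/\rho)^d .$$

*With ordinary convolution, $\rho_d=2-2^{-d}$ and the algorithm is a pure dynamic program.*

We first record three standard facts in the form we need. The first is the construction of Martin, Rardin and Campbell [17].

**Lemma 2.1.** *A pure dynamic program with $s$ operations gives a linear formulation of size at most $2s$.*

**Proof:** Introduce a variable for each value in the program. Equate each input variable to its linear form and each sum variable to the sum of its operands. Bound each minimum variable from above by both operands. By monotonicity, the maximum of the output variable is $\operatorname{opt}(\gamma)$. The vector $\gamma$ occurs only in the right-hand side, and it occurs linearly. Hence the dual program is a linear formulation. Its only inequalities are the sign constraints on at most $2s$ multipliers. □

A *cost function* is a function on $\Omega$ of the form $\gamma\cdot\chi(\omega)+\gamma_0$, with $\gamma\ge0$ and $\gamma_0\in\mathbb R$. The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it.

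**Lemma 2.2.** *Suppose that there is a linear formulation of size $s$, and let $g_1,g_2,\dots$ be finitely many nonnegative cost functions. Then the matrix $(g_j(\omega))$ has nonnegative rank at most $s+N+1$.*

**Proof:** The polyhedra $\pi(P)+\mathbb R^N_+$ and $\operatorname{conv}\chi(\Omega)+\mathbb R^N_+$ have the same minimum for every $\gamma\ge0$, so they are equal. Thus for each $\omega$ we can choose $\xi_\omega\in P$ with $\pi(\xi_\omega)\le\chi(\omega)$. For a nonnegative cost function $g$, write

$$g(\omega)=\gamma\cdot(\chi(\omega)-\pi(\xi_\omega))+(\gamma\cdot\pi(\xi_\omega)+\gamma_0).$$

The first term is an inner product of nonnegative vectors of length $N$. The affine function $\gamma\cdot\pi(\xi)+\gamma_0$ is nonnegative on $P$. By Farkas' lemma, it agrees on $P$ with a nonnegative combination of the $s$ slacks and the constant 1. □

A set of plans is *exposed* if it is the zero set of a nonnegative cost function. In particular, $\Omega$ is exposed.

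**Lemma 2.3.** *Let $\Omega'$ be exposed, and let $g$ be a cost function that is nonnegative on $\Omega'$. Then $g$ agrees on $\Omega'$ with a nonnegative cost function, and $\{\omega\in\Omega':g(\omega)=0\}$ is exposed.*

**Proof:** Add to $g$ a multiple of the function that exposes $\Omega'$, large enough to make the sum positive outside $\Omega'$. □

## 3 The Nonnegative Rank of a Quadratic Matrix

In this section, $Q$ is a sufficiently large integer, and

$$l=Q^2,\qquad r=Q^3,\qquad k=rl=Q^5,\qquad D=Q!,\qquad R=Q^{10}D .$$

Logarithms are binary, so $\log R=O(Q\log Q)$. We write $\operatorname{Ent}$ for Shannon entropy and $I$ for mutual information.

Let $S$ be the matrix with entries

$$S(w;a,\tau)=(a\cdot w-\tau)^2 .$$

Its rows are the vectors $w\in\{0,\dots,Q-1\}^k$. Its columns are the pairs of a vector $a\in\{1,\dots,R\}^k$ and an integer $\tau\in[-D,kQR]$.

**Theorem 3.** *For all sufficiently large $Q$, the nonnegative rank of $S$ is at least $(Q/32)^k$.*

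We begin with one block of $l$ coordinates.

**Lemma 3.1.** *Let $u\in\{0,\dots,Q-1\}^l$ and $a\in\{1,\dots,R\}^l$ be jointly distributed random vectors. Call a pair of values $(u,a)$ blocked if no $u'$ in the support of the first vector satisfies $a\cdot u'=a\cdot u-D$. If the random pair is always blocked, then*

$$\operatorname{Ent}(u)+\operatorname{Ent}(a)\le l\log R+4l+(l\log Q)\,I(u;a).$$

**Proof:** Let $\alpha$ and $\beta$ be the marginal distributions, and let $\mu=\alpha\times\beta$. Let $\alpha'$ and $\beta'$ be restrictions of $\alpha$ and $\beta$ to subsets, without renormalization, such that

$$(\max\alpha')(\max\beta')\le2^{1-3l}R^{-l}.\tag{3.1}$$

We claim that the mass $\theta_0$ of the blocked pairs under $\alpha'\times\beta'$ is at most $Q^{-6}$.

Put $n_a(s)=\sum_{u:\,a\cdot u=s}\alpha'(u)$. This function is nonzero at no more than $lQR$ integers. If $(u,a)$ is blocked, then $n_a(a\cdot u-D)=0$. Therefore

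$$\theta_0\le\sum_a\beta'(a)\sum_{s:\,n_a(s)>0}|n_a(s)-n_a(s-D)| .$$

Write $\mathbf e(\theta)=\exp(2\pi i\theta)$ and $f_a(\theta)=\sum_u\alpha'(u)\,\mathbf e(\theta\,a\cdot u)$. The Cauchy–Schwarz inequality and Parseval's identity give

$$\theta_0^2\le lQR\int_0^1|1-\mathbf e(D\theta)|^2\sum_a\beta'(a)|f_a(\theta)|^2\,d\theta.\tag{3.2}$$

Let $\|\cdot\|$ denote the distance to the nearest integer. Consider first those $\theta$ for which $\|\delta\theta\|\le Q/R$ for some integer $1\le\delta<Q$. They have measure at most $2Q^2/R$. Since $\delta$ divides $D$, they satisfy $\|D\theta\|\le DQ/R=Q^{-9}$. As $|f_a|\le1$, they contribute at most

$$lQR\cdot\frac{2Q^2}{R}\cdot4\pi^2Q^{-18}=8\pi^2Q^{-13}$$

to the right side of (3.2).

For every other $\theta$, summing a geometric series gives $|\sum_{j=1}^R\mathbf e(j\delta\theta)|\le R/(2Q)$ whenever $0<|\delta|<Q$. Bound $\beta'(a)$ by $\max\beta'$, expand $|f_a|^2$ as a sum over $u$ and $u'$, and sum over all $a$ one coordinate at a time. This gives

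$$\sum_a\beta'(a)|f_a(\theta)|^2\le(\max\beta')(\max\alpha')\Big(R+Q\cdot\frac R{2Q}\Big)^l\le2^{1-2l}.$$

These $\theta$ contribute at most $8lQR\,2^{-2l}\le2^{-l}$. The claim follows.

Call a pair *light* if $\mu(u,a)\le2^{-3l}R^{-l}$. For each integer $0\le i<Q^3$, apply the claim to the sets

$$\{u:2^{-i-1}<\alpha(u)\le2^{-i}\},\qquad\{a:\beta(a)\le2^{i+1-3l}R^{-l}\}.$$

Their products cover all light pairs except those with $\alpha(u)\le2^{-Q^3}$, which have mass at most $Q^l2^{-Q^3}$. Hence the pairs that are both light and blocked have $\mu$-mass at most $1/Q$.

The joint distribution is supported on blocked pairs, so

$$I(u;a)\ge-\log\mu(\text{blocked})\ge\mu(\text{not blocked}).$$

Thus $\zeta=\mu(\text{light})$ satisfies $\zeta\le I(u;a)+1/Q$. There are $Q^lR^l$ pairs in all, so splitting the entropy of $\mu$ into its two parts gives

$$\operatorname{Ent}(u)+\operatorname{Ent}(a)\le(1-\zeta)(3l+l\log R)+\zeta\log\frac{Q^lR^l}{\zeta}\le l\log R+3l+\zeta\,l\log Q+1.$$

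Since $(l\log Q)/Q+1\le l$, the lemma follows. □

**Proof of Theorem 3:** Put $V=(QR)^k$ and $\Gamma=2kQR$. The number of values of $\tau$ is at most $\Gamma$, and so is every $|a\cdot w-\tau|$. Hence the entries of $S$ sum to at most $V\Gamma^3$. Let $E$ be the set of the $V$ positions with $a\cdot w-\tau=D$.

Suppose that $S=\sum_{j=1}^Jf_j(w)g_j(a,\tau)$ with nonnegative factors. Let $s_j$ be the sum of all entries of term $j$, and let $e_j$ be its sum over $E$. Then $\sum_je_j=D^2V>2V$. The terms with $e_j<V/J$ contribute at most $V$ to this sum, and so do the terms with $e_j<s_j/\Gamma^3$. We may therefore fix a term with

$$e_j\ge V/J,\qquad e_j\ge s_j/\Gamma^3 .$$

Draw $(w,a,\tau)$ from $E$ with probability $f_j(w)g_j(a,\tau)/e_j$. Each probability is at most $D^2J/V$, and on $E$ the pair $(w,a)$ determines $\tau$. Thus

$$\operatorname{Ent}(w,a)\ge k\log Q+k\log R-\log J-2\log\Gamma.\tag{3.3}$$

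The relative entropy of this distribution with respect to the product distribution $f_jg_j/s_j$ is $\log(s_j/e_j)$. Mutual information is the least relative entropy with respect to a product distribution, so

$$I(w;a)\le I(w;(a,\tau))\le3\log\Gamma.\tag{3.4}$$

Split $w$ and $a$ into $r$ blocks $w_i$ and $a_i$ of length $l$. Define

$$\sigma_i=a_{<i}\cdot w_{<i},\qquad Z_i=(a_{<i},\,w_{>i},\,\sigma_i).$$

Conditioned on any value of $Z_i$, the pair $(w_i,a_i)$ is always blocked. Otherwise, there are outcomes $(w,a,\tau)$ and $(w',a',\tau')$ with the same $Z_i$ and with $a_i\cdot w'_i=a_i\cdot w_i-D$. Then

$$a\cdot w'=\sigma_i+a_i\cdot w'_i+a_{>i}\cdot w_{>i}=a\cdot w-D=\tau .$$

So $S(w';a,\tau)=0$, although $f_j(w')g_j(a,\tau)>0$. This is a contradiction.

The variable $\sigma_i$ takes at most $\Gamma$ values, and $Z_i$ is a function of $(a_{<i},w)$. Therefore

$$\begin{aligned}
\operatorname{Ent}(w_i\mid Z_i)&\ge\operatorname{Ent}(w_i\mid a,w_{>i})-\log\Gamma,\\
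\operatorname{Ent}(a_i\mid Z_i)&\ge\operatorname{Ent}(a_i\mid a_{<i},w),\\
I(w_i;a_i\mid Z_i)&\le I(w;a_i\mid a_{<i}).
\end{aligned}$$

Apply Lemma 3.1 conditionally on $Z_i$, average over $Z_i$, and sum over $i$. By the chain rule,

$$\operatorname{Ent}(w\mid a)+\operatorname{Ent}(a\mid w)-r\log\Gamma\le k\log R+4k+(l\log Q)\,I(w;a).$$

The first two terms sum to $\operatorname{Ent}(w,a)-I(w;a)$. Substituting (3.3) and (3.4), we obtain

$$\log J\ge k\log Q-4k-(r+5+3l\log Q)\log\Gamma .$$

The last term is $O(Q^4\log Q)$, which is at most $k$ for large $Q$. □

## 4 Enforcing Consistent Copies

A branch of our network will make a sequence of choices, each of which changes its load. Section 5 shows that cable costs can charge for the squares of the intermediate loads. Here we show that such charges can force many choices to be copies of one another.

Fix an integer $K\ge2$. In Sections 4 and 5, the constants in $O(\cdot)$ depend only on $K$.

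We arrange *slots* of levels $1,\dots,K$ in a sequence. The *gaps* of a sequence are the positions before, between and after its slots. Let $\mathcal S_0$ be the empty sequence, which has one gap. Obtain $\mathcal S_j$ from $\mathcal S_{j-1}$ by inserting a *copy slot* of level $j$ into every gap and then appending one *closing slot* of level $j$.

The *preamble* contains, for each pair $i<j$ of levels, a copy slot of level $i$ followed by a copy slot of level $j$. The full sequence is the preamble followed by $\mathcal S_K$. Let $M_j$ be its number of copy slots of level $j$, and let $M=\max_jM_j=O(1)$.

Let $q$ be a sufficiently large multiple of $K$, and set

$$k=q^{10},\qquad p=k/K,\qquad\eta=8Mq,\qquad G=\eta^p,\qquad B=\eta^2G .$$

An *assignment* gives each slot a value in

$$\mathcal D=\Big\{\sum_{i=0}^{p-1}u_i\eta^i:\ u_i\in\{0,\dots,2q-1\}\Big\}\subseteq[0,G).$$

Write $x_j$ for the value of the closing slot of level $j$. The assignment is *consistent* if, for every $j$, all copy slots of level $j$ have the value $x_j$.

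A copy slot of level $j$ with value $U$ has *increment* $B^jU$. The closing slot of level $j$ has increment $(B^{j-1}-M_jB^j)x_j$. Thus, for a consistent assignment, the sum of all increments is

$$X=\sum_{j=1}^KB^{j-1}x_j.\tag{4.1}$$

For a gap $g$ of $\mathcal S_j$, let $\ell^{(j)}_g$ be the sum of the increments of the slots of level at most $j$ that lie in the preamble or precede $g$. Let $\Lambda_j$ be this sum at the last gap. For all assignments,

$$\ell_g^{(j)}=O(GB^j).\tag{4.2}$$

Call a function *separable* if it is a sum of functions of the values of single slots.

**Lemma 4.1.** *There is a function*

$$\Phi=\sum_g\kappa_g\big(\ell^{(K)}_g\big)^2+(\text{a separable function})$$

*that is nonnegative on all assignments and vanishes exactly on the consistent ones.*

**Proof:** We construct, by induction on $j$, a function of the slots of level at most $j$,

$$\Psi_j=\sum_{g\text{ gap of }\mathcal S_j}\kappa_g\big(\ell_g^{(j)}\big)^2+(\text{separable}),\qquad\sum_g|\kappa_g|=O(1/B),\tag{4.3}$$

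such that $\Phi_j=\Lambda_j^2-\Psi_j$ is nonnegative and vanishes exactly when levels $1,\dots,j$ are consistent. Then $\Phi=\Phi_K$ has the required form. We start with $\Psi_0=\Lambda_0=0$.

Let $j\ge1$, write $x=x_j$, and define

$$e=\sum_U(U-x),\qquad\delta=\sum_U|U-x|,$$

where $U$ runs over the values of the $M_j$ copy slots of level $j$.

*Step 1: recovering the old squares.* Let $g$ be a gap of $\mathcal S_{j-1}$, and put $\ell=\ell^{(j-1)}_g$. One copy slot of level $j$ was inserted into $g$. Let $c$ be the number of copy slots of level $j$ that precede it. Let $\ell^-$ and $\ell^+$ be the values of $\ell^{(j)}$ just before and just after it. Then

$$\ell^-=\ell+cB^jx+O(B^j\delta),\qquad\ell^+=\ell+(c+1)B^jx+O(B^j\delta).$$

All terms here are $O(GB^j)$. Squaring, we get

$$A_g:=(c+1)(\ell^-)^2-c(\ell^+)^2+c(c+1)B^{2j}x^2=\ell^2+O(GB^{2j}\delta).$$

At the last gap of $\mathcal S_{j-1}$, where $\ell=\Lambda_{j-1}$, we also use

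$$A:=(\ell^+)^2-(\ell^-)^2-(2c+1)B^{2j}x^2=2B^jx\Lambda_{j-1}+O(GB^{2j}\delta).$$

Obtain $\Psi'$ from $\Psi_{j-1}$ by replacing each $(\ell^{(j-1)}_g)^2$ with $A_g$ and then adding $A/B+B^{2j-2}x^2$. This function has the form (4.3). Put $Y=\Lambda_{j-1}+B^{j-1}x$. The coefficients of the expressions $A_g$ and $A$ have total absolute value $O(1/B)$, and $G/B=\eta^{-2}$. Hence

$$\Psi'=\Psi_{j-1}+Y^2-\Lambda_{j-1}^2+O(B^{2j}\delta/\eta^2).\tag{4.4}$$

*Step 2: charging for $e$.* We have $\Lambda_j=Y+B^je$. By (4.2), $Y=O(B^j/\eta^2)$, so $|Y|\le B^j/4$ for large $q$. Since $e$ is an integer,

$$\Lambda_j^2-Y^2\ge B^{2j}\big(e^2-|e|/2\big)\ge B^{2j}|e|/2.\tag{4.5}$$

*Step 3: charging for $\delta$.* Denote the digits of $U\in\mathcal D$ by $U^{(i)}$. Define the separable function

$$\Delta=\sum_i\eta^i\Big(\sum_U(U^{(i)})^2-M_j(x^{(i)})^2\Big),$$

and put $e^{(i)}=\sum_U(U^{(i)}-x^{(i)})$. Then

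$$\Delta=\sum_i\eta^i\Big(\sum_U(U^{(i)}-x^{(i)})^2+2x^{(i)}e^{(i)}\Big)\ge\delta-4q\sum_i\eta^i|e^{(i)}| .$$

We have $e=\sum_i\eta^ie^{(i)}$ and $|e^{(i)}|\le\eta/4$. If $h$ is the largest index with $e^{(h)}\ne0$, then $\sum_{i<h}\eta^i|e^{(i)}|\le\eta^h/3$. It follows that $\sum_i\eta^i|e^{(i)}|\le2|e|$, which is also true if every $e^{(i)}$ is zero. Thus

$$\Delta\ge\delta-8q|e|.\tag{4.6}$$

Finally, set $\Psi_j=\Psi'-B^{2j}\Delta/(16q)$. Combining (4.4), (4.5) and (4.6), for large $q$ we obtain

$$\Phi_j\ge\Phi_{j-1}+\frac{B^{2j}\delta}{16q}-O\Big(\frac{B^{2j}\delta}{\eta^2}\Big)\ge\Phi_{j-1}+\frac{B^{2j}\delta}{32q}.$$

If $\delta=0$, then $e$, $\Delta$ and the error in (4.4) all vanish, so $\Phi_j=\Phi_{j-1}$. This completes the induction. □

We now group the slots into *stages* $t=1,\dots,\bar t$, where $\bar t=O(1)$. Each of the pairs in the preamble is one stage, with option set $\mathcal D^2$. Every other slot is one stage, with option set $\mathcal D$. Let $o_t$ be the option chosen at stage $t$, let $\alpha_t(o_t)$ be its total increment, and let $L_t=\sum_{s\le t}\alpha_s(o_s)$.

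Every $\ell^{(K)}_g$ is one of the $L_t$, and $L_t^2=\sum_{s\le t}(2\alpha_sL_{s-1}+\alpha_s^2)$. Therefore, for suitable functions $\lambda_t$ and $\mu_t$,

$$\Phi=\sum_{t=1}^{\bar t}\big(\lambda_t(o_t)L_{t-1}+\mu_t(o_t)\big).\tag{4.7}$$

We identify a consistent assignment with the vector $\mathbf x\in\{0,\dots,2q-1\}^k$ of all the digits of $x_1,\dots,x_K$. The preamble gives the following property.

**(∗)** On consistent assignments, each coordinate of $\mathbf x$, and each product of two coordinates, is a function of the option of a single stage.

## 5 The Lower Bound for the LATN Expansion Problem

Take three sets of the stages of Section 4. In the third set, negate all increments. Formula (4.7) remains valid for it after negating the $\lambda_t$. By (4.2), we can choose an even integer $W=O(GB^K)$ such that $|\alpha_t(o)|\le W/8$ and $|L_t|\le W/8$ for all options and assignments.

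Each set of stages becomes a *branch*, which is a path, called the *spine*, with leaves attached. Stage 1 is farthest from the root. For stage $t$, list its options $o^1,\dots,o^J$ so that

$$\lambda_t(o^1)\ge\dots\ge\lambda_t(o^J).$$

Create spine nodes $v_{t,1},\dots,v_{t,J+1}$, each a successor of the next. The last of them is a successor of $v_{t+1,1}$ if $t<\bar t$. For $i\le J$, attach to $v_{t,i}$ a leaf with demand $W+\alpha_t(o^i)$, by an edge without existing capacity.

The last spine nodes of the three branches are the successors of a *junction*, whose predecessor is node $0$. The spine nodes and the junction have demand 1. For each of these nodes $v$, the existing capacity $b_v$ is the number of non-leaf nodes in $T(v)$ plus the following *threshold*.

| Node $v$ | Threshold of edge $v$ |
|---|---|
| $v_{t,i}$ with $i\le J$ | $(t-1)W+W/2$ |
| $v_{t,J+1}$ | $tW+W/2$ |
| junction | $3\bar tW$ |

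There is one concentrator type, whose capacity $H$ is any integer at least as large as the total demand.

**Lemma 5.1.** *Every linear formulation of this network has size at least $(q^2/32)^k-N-1$.*

**Proof:** We pass to smaller and smaller exposed sets of plans, using Lemma 2.3 at each step.

*Step 1: selecting leaves.* Require $\hat y_v=0$ at the spine nodes and the junction, and require $y''_{-v}=0$ for every leaf $v$. This defines an exposed set $\Omega_1$. Leaf edges have no existing capacity, so in $\Omega_1$ a concentrator at a leaf serves only that leaf. Hence node $0$ serves all non-leaf nodes.

Call a leaf *selected* if node $0$ serves it. Every set of leaves is selected by exactly one plan of $\Omega_1$. For a leaf $v$, the indicator of selection is $y''_v$, and its complement is $\hat y_v$. Thus every affine function of the indicators, with coefficients of either sign, agrees on $\Omega_1$ with a cost function.

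Define the *net load* of an edge as the total demand of the selected leaves below it. For a spine node or the junction $v$, the variable $x''_v$ is the amount by which the net load of edge $v$ exceeds its threshold.

*Step 2: one option per stage.* Consider the stages of each branch in increasing order. Suppose that exactly one leaf is selected in every stage before $t$. If at most one leaf of stage $t$ is selected, then the net load of edge $v_{t,J+1}$ is at most $tW+W/8$. If two or more are selected, then it is at least $tW+5W/8$. So requiring $y''=0$ on this edge leaves exactly the plans that select at most one leaf in stage $t$.

On these plans, 1 minus the number of selected leaves in stage $t$ is nonnegative and affine in the indicators. We pass to its zero set. After all stages, we have an exposed set $\Omega_2$ whose plans correspond to the triples of assignments.

*Step 3: consistency.* Suppose that a plan of $\Omega_2$ chooses $o^h$ at stage $t$. For $i\le J$, the net load of edge $v_{t,i}$ is $(t-1)W+L_{t-1}$ if $i<h$, and $tW+L_t$ if $i\ge h$. Therefore

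$$x''_{v_{t,i}}=\mathbf 1[h\le i]\,\big(W/2+L_{t-1}+\alpha_t(o^h)\big).$$

It follows that $\mathbf 1[h\le i]\,L_{t-1}$ is $x''_{v_{t,i}}$ plus an affine function of the indicators. Moreover,

$$\lambda_t(o^h)L_{t-1}=\lambda_t(o^J)L_{t-1}+\sum_{i<J}\big(\lambda_t(o^i)-\lambda_t(o^{i+1})\big)\,\mathbf 1[h\le i]\,L_{t-1}.$$

The first term is affine in the indicators, and the coefficients in the sum are nonnegative. By (4.7), the function $\Phi$ of each branch agrees on $\Omega_2$ with a cost function. By Lemma 4.1, the set $\Omega_3$ of plans with three consistent assignments is exposed.

*Step 4: addition.* Let $\mathbf x,\mathbf y,\mathbf z$ be the digit vectors of a plan in $\Omega_3$, and let $X,Y,Z$ be the corresponding numbers (4.1). The net load of the edge above the junction is $3\bar tW+X+Y-Z$. Requiring $y''=0$ on this edge gives $Z-X-Y\ge0$. This expression is affine in the indicators, so the set $\Omega_4$ on which $X+Y=Z$ is exposed.

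The numbers $X,Y,Z$ have their digits in the same $k$ distinct positions in base $\eta$. Every coordinate of $\mathbf x+\mathbf y-\mathbf z$ has absolute value less than $4q<\eta$. Hence $X+Y=Z$ holds exactly when $\mathbf z=\mathbf x+\mathbf y$.

*Step 5: the matrix.* On $\Omega_4$, put $w=q\mathbf x+\mathbf y$. For all coordinates $i$ and $j$,

$$w_iw_j=(q^2-q)\,\mathbf x_i\mathbf x_j+(1-q)\,\mathbf y_i\mathbf y_j+q\,\mathbf z_i\mathbf z_j .$$

By (∗), every quadratic polynomial in $w$ is therefore an affine function of the indicators on $\Omega_4$. In particular, by Lemma 2.3, each function $(a\cdot w-\tau)^2$ agrees on $\Omega_4$ with a nonnegative cost function.

Every pair $\mathbf x,\mathbf y\in\{0,\dots,q-1\}^k$ occurs in $\Omega_4$. For these pairs, $w$ runs through $\{0,\dots,q^2-1\}^k$. We have obtained the matrix $S$ of Section 3, with $Q=q^2$ and $k=Q^5$. Lemma 2.2 and Theorem 3 give the bound. □

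**Proof of Theorem 1:** Fix $K\ge\max\{2,6/\varepsilon\}$. The network has $O(G^2)$ nodes, so $N=O(G^2)$. Its total demand is at most $H_q:=CG^3B^K$, for an integer $C$ that depends only on $K$. As $q\to\infty$,

$$\log G=\Big(\frac1K+o(1)\Big)k\log q,\qquad\log H_q=\Big(1+\frac3K+o(1)\Big)k\log q .$$

Given a large $H$, take the largest multiple $q$ of $K$ with $H_q\le H$. The ratio of consecutive values of $k\log q=q^{10}\log q$ tends to 1, so $\log H=(1+3/K+o(1))k\log q$.

For large $H$, the number of nodes is therefore at most $H^{2/K}\le H^\varepsilon$. By Lemma 5.1, every linear formulation has size at least

$$q^{(2-o(1))k}=H^{2/(1+3/K)-o(1)}\ge2H^{2-6/K}\ge2H^{2-\varepsilon}.$$

Lemma 2.1 gives the bound for pure dynamic programs. □

## 6 An Algorithm for Bounded Cable Depth

A *table* is an array indexed by $0,\dots,H$, with entries in $\mathbb R\cup\{\infty\}$. We write $(A\oplus A')(h)=\min_{0\le x\le h}\{A(x)+A'(h-x)\}$. Let $\varphi_e(x)$ be the cost of load $x$ on arc $e$, and let $\psi_v(x)$ be the least cost of a concentrator at $v$ with load $x$. These tables take $O(n(H+m))$ time to compute.

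We start from a bottom-up recursion of the kind used in [12]. It has three tables for each node $v$:

1. $V_v(x)$ is the least cost inside $T(v)$ when $v$ is served from outside and the nodes of $T(v)$ served with it have total demand $x$.
2. $C_v(x)$ is the least cost inside $T(v)$ when the center of $v$ lies in $T(v)$ and also serves $x$ units of outside demand through $v$.
3. $U_v(0)=C_v(0)$, and $U_v(x)=V_v(x)+\varphi_v(x)$ for $x\ge1$.

The table $V_v$ is the convolution of the tables $U_u$ for $u\in S(v)$, shifted by $d_v$. Let $V_{v,u}$ be the same table with successor $u$ omitted. The center of $v$ is either $v$ itself or a node in the subtree of one successor, so

$$C_v(x)=\min_{0\le y\le H-x}\min\Big\{V_v(y)+\psi_v(x+y),\ \min_{u\in S(v)}\big[V_{v,u}(y)+\varphi_{-u}(x+y)+C_u(x+y)\big]\Big\}.\tag{6.1}$$

The optimal cost is $\min_y\{V_0(y)+\psi_0(y)\}$.

Each expression $\min_y\{V(y)+f(x+y)\}$ in (6.1) is the convolution of $V$ with the reversed table of $f$, read at $H-x$. If we form the $V_{v,u}$ from prefix and suffix convolutions, the recursion takes $O(n)$ convolutions in all. This is a pure dynamic program with $O(nH^2+nm)$ operations, so the exponent 2 in Theorem 1 is best possible.

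To do better at bounded depth, we pass a table through a subtree, as in [9, 13], instead of convolving with the table of that subtree. The exponents in Theorem 2 satisfy $\rho_0=1$ and $\rho_j=1+(1-1/\rho)\rho_{j-1}$.

**Lemma 6.1.** *Fix $j\ge0$. Suppose that every downward path starting with edge $v$ contains at most $j$ edges with positive existing capacity, and that $U_u$ is known for all $u\in T(v)$. Then $A\oplus U_v$ can be computed in $O(|T(v)|H^{\rho_j})$ time for every table $A$.*

**Proof:** We use induction on $j$ and, for fixed $j$, on $|T(v)|$. For any table $A$, we can compute $\operatorname{Free}(A)=A\oplus V_v$ by one shift and one recursive call per successor. With $\tilde A(x)=A(x)-c_vx$, the same is true of

$$\begin{aligned}\operatorname{Paid}(A)(h)&=F_v+c_v(h-b_v)+(\tilde A\oplus V_v)(h)\\&=\min_x\{A(x)+V_v(h-x)+F_v+c_v(h-x-b_v)\}.\end{aligned}$$

In the following procedure, $A_I$ agrees with $A$ on $I$ and is infinite elsewhere.

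**Procedure 6.1** **Attach**$(A,v,j)$;

```
begin
  A*(h) := A(h) + U_v(0) for all h;
  if (b_v = 0) then
    A* := min(A*, Paid(A));          {comment: successors are called with j}
  else
    L := ceiling of H^(rho_{j-1} / rho);
    split {0,...,H} into O(H/L) intervals of at most L indices;
    for each interval I do
    begin
      compute Free(A_I) and Paid(A_I);   {comment: successors are called with j-1}
      E(h) := Free(A_I)(h)     if h - min I <= b_v;
      E(h) := Paid(A_I)(h)     if h - max I >  b_v;
      E(h) := (A_I ⊕ U_v)(h)   for the remaining h, by direct convolution;
      A* := min(A*, E);
    end
  end if
  return A*;
end
```

The first line covers the case in which edge $v$ is unused. If $b_v=0$, then every positive load incurs the expansion cost, so the result is correct. The work is $O(H)$ plus one call per successor.

Now let $b_v>0$, so that $j\ge1$. In the first case for $h$, every $x\in I$ gives a load $h-x\le b_v$. In the second case, every $x\in I$ gives a load $h-x>b_v$. Hence Free and Paid charge the correct cost in their respective cases.

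Fewer than $L$ values of $h$ remain, and they involve only entries $U_v(y)$ with $|y-b_v|<L$. One convolution of length $O(L)$ computes all of them. The total time is therefore

$$O(H/L)\cdot O\big(|T(v)|H^{\rho_{j-1}}+L^\rho\big)=O\big(|T(v)|H^{\rho_j}\big).\qquad\square$$

**Proof of Theorem 2:** Process the nodes bottom-up. The tables $V_v$ and the terms of (6.1) comprise $O(n)$ computations in all. Each of them starts from a known table, shifts it, and convolves it with $U_u$ for some successors $u$ of one node. The subtrees of these successors are disjoint, so by Lemma 6.1 each computation takes $O(nH^{\rho_d})$ time. The total is $O(n^2H^{\rho_d}+nm)$.

With ordinary convolution, the algorithm only takes minima and sums of earlier values and linear forms in $\gamma$. Its order of operations and its infinite entries do not depend on $\gamma$. After removing the infinite entries, it is a pure dynamic program. □

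For $d=1,2,3$, ordinary convolution gives the exponents $3/2$, $7/4$ and $15/8$. For any $\rho$, Theorem 2 improves on using $O(n)$ convolutions of length $H$ whenever $n=o(H^{\rho-\rho_d})$. By Lemma 2.1, networks of fixed cable depth $d$ also have linear formulations of size $O(n^2H^{2-2^{-d}}+nm)$.

## 7 Conclusions

We have determined how exact linear formulations and pure dynamic programs for the LATN Expansion problem must depend on the concentrator capacity, when any polynomial dependence on $n$ is allowed. The best exponent of $H$ is exactly 2, whereas the Design problem has exponent 1. The lower bound already holds for three spines with attached leaves, joined at one node. The plans used in its proof differ only in which leaves the switching center serves, so the difficulty lies in choosing a single subtree. This is the task that column generation leaves to its pricing step.

Theorem 1 does not bound the running time of unrestricted algorithms, and it does not cover approximate or semidefinite formulations. We also do not know whether $2-2^{-d}$ is the best exponent for linear formulations at a fixed cable depth $d\ge1$.
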